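# Randomly Initialized Momentum Escapes the Saddle Points of Smooth Łojasiewicz Functions in Time Logarithmic in the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A Momentum ResNet with tied block $-\nabla F$ is the heavy-ball method. We show that its reversibility can replace the noise that optimizers inject to escape saddle points, at a cost logarithmic in the dimension $d$. We assume that $F$ is bounded below, has bounded derivatives up to a high order, and satisfies a Łojasiewicz inequality of any fixed exponent around $K$ levels. Only the initial position and velocity are random. Let the momentum $\gamma$ be such that $1-\gamma$ is a small multiple of $\sqrt\varepsilon/K^2$. Then, with high probability, half of the iterates are $\varepsilon$-second-order stationary after $N_\star+O(\log d)/(1-\gamma)$ steps, where $N_\star$ is polynomial in the other parameters and does not involve $d$. The scale $1-\gamma\asymp K^{-2}$ is necessary for polynomial time on this class, up to a factor $\log^2K$. Halving the velocity whenever it is large removes the dependence on $K$. The proof combines the symplectic structure of the layers with Yomdin's method for bounding the growth of curves.

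## 1. Introduction

**Problem setup.** Sander et al. (2021) make a residual network invertible by giving it a velocity. With tied weights and the block $-\nabla F$, where $F:\mathbb R^d\to\mathbb R$, their Momentum ResNet iterates

$$
v_{n+1}=\gamma v_n-(1-\gamma)\nabla F(x_n),\qquad x_{n+1}=x_n+v_{n+1}. \tag{1}
$$

This is the heavy-ball method (Polyak, 1964), and $\gamma=0$ is gradient descent. Undoing a layer takes $\log_2(1/\gamma)$ stored bits per coordinate. Sander et al. also observe that the volume-preserving RevNets, which store nothing, cannot have linearly attracting fixed points. They regard this as a defect for optimization. We show that a quantitative form of the same phenomenon is an advantage when $F$ is nonconvex.

Normalize $F$ so that its gradient and Hessian are $1$-Lipschitz. A point $x$ is an *$\varepsilon$-second-order stationary point* ($\varepsilon$-SOSP) if

$$
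\|\nabla F(x)\|\le\varepsilon\quad\text{and}\quad\nabla^2F(x)\succeq-\sqrt\varepsilon\,\mathrm{Id}.
$$

Randomly initialized gradient descent can need exponential time to find one (Du et al., 2017). While it waits at one saddle, it contracts the direction that it will need in order to leave the next. The standard remedy is fresh noise, which gives bounds polylogarithmic in $d$ (Jin et al., 2017). We ask whether the unperturbed iteration (1) can achieve such a mild dependence on the dimension.

**Contributions.** Our upper bounds concern functions that are bounded below, are sufficiently smooth, and satisfy a Łojasiewicz inequality. Both $x_0$ and $v_0$ are random. Section 3.1 states these assumptions precisely. Critical points may be degenerate and need not be isolated.

Theorem 1 bounds the fraction of the first $N$ iterates that are not $\varepsilon$-SOSPs by $CK\sqrt{1-\gamma}\,\varepsilon^{-1/4}$, where $K$ is the number of levels in the Łojasiewicz inequality. The dimension affects the required $N$ only through one additive logarithm. The same theorem covers a variant that halves large velocities, for which the number of levels can be infinite.

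Theorem 2 gives a function in this class on which (1) needs $\exp(cK\sqrt{1-\gamma})$ steps for every $\gamma\in[0,1)$. The transition to polynomial time therefore occurs at $1-\gamma\asymp K^{-2}$, up to logarithms, and its location does not depend on $d$.

The main step is Proposition 4. With high probability, the logarithm of the norm of the network's Jacobian is at most a constant times its memory cost per coordinate. A long wait at a saddle is incompatible with this bound.

## 2. Background and previous works

**Reversible architectures.** RevNets (Gomez et al., 2017) reconstruct their activations during the backward pass. Maclaurin et al. (2015) reverse momentum optimization by saving the bits lost in each multiplication by $\gamma$, and Sander et al. (2021) apply this device to residual networks. In our analysis, the number of bits saved also controls how strongly the network can contract a single direction.

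**Escaping with noise.** Ge et al. (2015) obtained a bound polynomial in $d$ for noisy gradient descent, and Jin et al. (2017) made it polylogarithmic. Faster methods followed (Jin et al., 2018; Zhang and Li, 2021). They all draw new randomness during the run. They need fewer assumptions than we do, and their general bounds have a better dependence on $\varepsilon$. Without any randomness, a number of queries linear in $d$ is necessary (Dragomir et al., 2026, Proposition 9.2).

**Escaping without noise.** Almost sure avoidance of strict saddles is known for gradient descent (Lee et al., 2016) and for momentum methods (O'Neill and Wright, 2019; Josz et al., 2023). These results do not bound the escape time. Dixit et al. (2023) estimate local exit times for accelerated methods under conditions on the trajectory, and leave explicit dimension dependence open. They also ask whether the example of Du et al. (2017) can be made coercive and Morse. Our variant of it has both properties. Fast convergence from random initialization is known for particular models such as phase retrieval (Chen et al., 2019). For a general nonconvex class, we know of no earlier bound for unperturbed momentum that is both polynomial in the landscape parameters and logarithmic in $d$.

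**Tools from dynamics.** We borrow four ideas and prove the versions that we need.

- Linear friction is conformally symplectic, which pairs expansion with contraction (Dressler, 1988; França et al., 2020).
- Adding a cross term to the energy makes it suitable for Łojasiewicz arguments (Haraux and Jendoubi, 1998).
- Solutions of symmetric linear evolution equations satisfy logarithmic convexity estimates (Agmon and Nirenberg, 1963).
- Polynomial approximation limits how fast smooth maps can fold a curve (Yomdin, 1987). Kozlovski (1998) and Burguet (2020) used this method to relate entropy to the growth of Jacobians with respect to Lebesgue measure.

**Notations.** Vectors carry the Euclidean norm, and linear or multilinear maps carry the operator norm. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Logarithms are natural unless a base is shown. Arithmetic is exact.

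## 3. Momentum ResNets as nonconvex optimizers

### 3.1. Model and assumptions

**Rescaled dynamics.** Put $h=\sqrt{1-\gamma}$, $u_n=v_n/h$, $g_n=\nabla F(x_n)$ and $z_n=(x_n,u_n)$. We consider

$$
u_{n+1}=\gamma_nu_n-hg_n,\qquad x_{n+1}=x_n+hu_{n+1},\qquad \gamma_n\in\{\gamma,\gamma/2\}. \tag{2}
$$

The sequence $(\gamma_n)$ is the *schedule*, and a time with $\gamma_n=\gamma/2$ is a *brake*. For a fixed schedule, let $T_n$ be the map $z_n\mapsto z_{n+1}$. We write $\Phi_{n,n'}=T_{n'-1}\circ\dots\circ T_n$ and $\Phi_n=\Phi_{0,n}$. Derivatives are always taken with the schedule held fixed. Except in Theorem 2, we take $\gamma\in(0,1)$.

**Assumptions.** Let $k=\max\{2,\lceil h^{-1}\log(1/h)\rceil\}$.

**(A1)** $F$ is bounded below and of class $C^{k+1}$. It satisfies $\|D^2F\|\le1$, $\|D^3F\|\le1$ and $\|D^jF\|\le B$ for $2\le j\le k+1$, where $B\ge2$.

**(A2)** There are $\mu\in(0,1]$ and $q\in(1,2]$ such that each connected component of $\{\|\nabla F\|<\mu\}$ has a *level* $\ell\in\mathbb R$ with

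$$
\mu\,|F(x)-\ell|\le\|\nabla F(x)\|^q\quad\text{on that component.}
$$

**(A3)** $z_0$ is uniform in an axis-parallel cube $Q\subset\mathbb R^{2d}$ of side $\sigma\in(0,1]$. The number $\Delta\ge1$ bounds $F(x)-\inf F+\frac12\|u\|^2$ on $Q$.

The unit bounds in (A1) are a choice of scale. The constant $B$ will enter only through $\log B$, so factorial growth of the derivatives is harmless. By the inequality of Łojasiewicz (1963), (A2) holds for some $\mu$ and $q$, with finitely many levels, whenever $F$ is analytic and $\|\nabla F\|$ is bounded away from zero outside a compact set. If $Q$ is centered at $(\bar x,0)$ and $\sigma\le d^{-1/2}$, one can take $\Delta=2(F(\bar x)-\inf F)+1$.

**Two momentum rules.** We treat two rules together, each with its own value of $K$.

- The *constant rule* is $\gamma_n=\gamma$, which is (1). Here $K\ge1$ is a finite upper bound on the number of distinct levels.
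- The *braking rule* sets $\gamma_n=\gamma/2$ if $\|u_n\|>\mu/8$, and $\gamma_n=\gamma$ otherwise. Here $K=2^{15}\Delta/\mu^2$, whatever the number of levels.

Propositions 2–4 assume (A1)–(A3) and $Kh\le c_0$, where $c_0$ is a sufficiently small absolute constant.

### 3.2. Memory cost and the inverse Jacobian

Reversing the first $n$ layers costs $M_n/\log2$ bits per coordinate, together with the list of brakes, where

$$
M_n=\sum_{j<n}\log(1/\gamma_j).
$$

The determinant of $D\Phi_n$ is $e^{-dM_n}$. This fact alone would allow the whole contraction to fall on one direction, with a factor $d$ in the exponent. The symmetry of the Hessian gives an identity without that factor.

**Proposition 1 (Inverse Jacobian).** *For every schedule, every $n$ and every $z$,*

$$
\|D\Phi_n(z)^{-1}\|=e^{M_n}\|D\Phi_n(z)\|.
$$

Thus contraction beyond $e^{-M_n}$ requires expansion in another direction. The rest of the argument bounds this expansion.

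### 3.3. The role of stalls

An interval $I$ of integer times is a *stall* of an orbit if it contains no brake and

$$
\sum_{n\in I}h\|u_n\|\le h^2/8 .
$$

A stall can last arbitrarily long, but the path traveled during it is short. Orbits spend all but a bounded amount of time in a few stalls.

**Proposition 2 (Few stalls).** *Let $P=1/(h\mu(q-1))$. Under either rule, an orbit starting in $Q$ brakes at most $K$ times. There is a family of at most $K$ stalls, on which $\|g_n\|\le h^4$, that covers all times except at most*

$$
N_0=\Delta P^{C/(q-1)}.
$$

*If $q=2$, one can take $N_0=C(h\mu)^{-2}(\Delta+K\log P)$.*

Next we fix a block length, a spatial scale and a window length:

$$
m=\lceil k/h\rceil,\qquad \eta=\frac{e^{-3hm}}{2Bk^k},\qquad W=\lceil4h^{-2}\log(1/\eta)\rceil. \tag{3}
$$

**Proposition 3 (Dynamics inside a stall).** *Fix a schedule.*

*(i) Let $\nu\ge256h^2$. Suppose that $\{n,\dots,n+w-1\}$ is a stall containing a time $j$ with $\lambda_{\min}(\nabla^2F(x_j))\le-\nu$. Then*

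$$
\|D\Phi_{n,n+w}(z_n)\|\ge\tfrac h2\exp\big(h\sqrt\nu\,w/8\big).
$$

*(ii) Suppose that $\{n,\dots,n+W-1\}$ is a stall of two orbits with $\|z_n-z_n'\|\le\eta$. Then*

$$
\|z_{n+m}-z'_{n+m}\|\le h^{-7}\eta.
$$

Part (i) says that waiting at a saddle produces exponential expansion. Part (ii) says that two orbits which both keep waiting cannot separate quickly. Neither part requires a gap in the spectrum of the Hessian.

## 4. Escape capabilities

### 4.1. Conditioning of the network

Let $\delta\in(0,1)$. We consider depths

$$
N\ge N_\star+\frac1{1-\gamma}\log\frac d{\sigma\delta}, \tag{4}
$$

where

$$
N_\star=\Delta\Big(\frac1{(1-\gamma)\mu(q-1)}\Big)^{C/(q-1)}+\frac{C\log B}{(1-\gamma)^2}.
$$

For $q=2$, one may instead take

$$
N_\star=\frac{C}{(1-\gamma)^{5/2}\mu^2}\Big(\Delta+\log B+\log^2\frac2{(1-\gamma)\mu}\Big).
$$

**Proposition 4 (Memory bounds the Jacobian).** *Under either rule, let $N$ satisfy (4). With probability at least $1-\delta$, the schedule followed by the orbit satisfies*

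$$
\log\|D\Phi_n(z_0)\|\le C(1-\gamma)N\quad\text{for all }n\le N.
$$

Multiplying the Lipschitz constants of the layers gives only $2\sqrt{1-\gamma}\,N$. The gain of a factor $\sqrt{1-\gamma}$ is what limits the time spent at saddles.

To prove the proposition, we follow the image of each coordinate segment of $Q$ and cover it by small, regular pieces. During a stall, Proposition 3(ii) keeps the number of pieces under control. The count concerns curves and does not depend on the ambient dimension. The dimension appears only when we sum over the $2d$ columns of the Jacobian.

### 4.2. Escape in time logarithmic in the dimension

**Theorem 1 (Escape without perturbations).** *Assume (A1)–(A3). Run the constant rule or the braking rule, with the corresponding $K$, and let $N$ satisfy (4). With probability at least $1-\delta$, for every $\varepsilon\in(0,1]$,*

$$
\frac1N\,\#\{n<N:\ x_n\text{ is not an }\varepsilon\text{-SOSP}\}\le\frac{CK\sqrt{1-\gamma}}{\varepsilon^{1/4}}.
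$$

In particular, take $1-\gamma=c\sqrt\varepsilon/K^2$. Under these assumptions, with probability at least $1-\delta$, half of the iterates are $\varepsilon$-SOSPs after

$$
N_\star+\frac{CK^2}{\sqrt\varepsilon}\log\frac d{\sigma\delta}
$$

steps. For fixed $q$, the term $N_\star$ is polynomial in $K$, $\Delta$, $1/\mu$, $1/\varepsilon$ and $\log B$. For the braking rule, $K$ is itself a multiple of $\Delta/\mu^2$.

**Remark.** The initial randomness accounts for an exponential gain in $d$, by a resisting-oracle argument like that of Dragomir et al. (2026). For a unit vector $e$, consider

$$
F(x)=\tfrac12\|x\|^2-\tfrac12\langle e,x\rangle^2+\cos\langle e,x\rangle .
$$

This function satisfies (A1) and (A2) with $B=q=2$, $\mu=1/2$ and two levels. On $e^\perp$, its gradient is $x$ and its Hessian has the eigenvalue $-1$. Given a deterministic first-order method, one can therefore choose $e$ orthogonal to its first $d-1$ queries. None of them is an $\varepsilon$-SOSP for $\varepsilon<1$.

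### 4.3. The momentum threshold

**Theorem 2 (Momentum must be close to one).** *There are absolute constants $\mu,\varepsilon_0,c,C>0$ with the following property. For all integers $d\ge p\ge2$, there is a coercive Morse function $F$ on $\mathbb R^d$ such that:*

- *$\|D^2F\|\le1$, $\|D^3F\|\le1$ and $\|D^jF\|\le C^j(j!)^2$ for all $j\ge2$;*
- *(A2) holds with $q=2$ and at most $12p$ levels;*
- *$\Delta=12p$ is admissible for the cube $Q$ of side $c/\sqrt d$ centered at the origin;*
- *for every $\gamma\in[0,1)$ and every $z_0\in Q$, the constant rule visits no $\varepsilon_0$-SOSP before time $\exp(cp\sqrt{1-\gamma})$.*

On this function, gradient descent and every fixed momentum need time exponential in $p$. The time remains superpolynomial if $(1-\gamma)p^2/\log^2p\to\infty$. When $1-\gamma$ is a small multiple of $p^{-2}$, Theorem 1 gives time $\mathrm{poly}(p)+Cp^2\log(d/\delta)$ on the same function.

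## Conclusion

For sufficiently smooth Łojasiewicz objectives, a random initial position and velocity are enough for high momentum to escape saddle points with only a logarithmic dependence on the dimension. The memory cost of the Momentum ResNet bounds the conditioning of its Jacobian, and the conditioning bounds the time lost at saddles.

The result has three main limitations. It uses a number of derivatives of order $K\varepsilon^{-1/4}$, up to a logarithm, and we do not know whether a fixed number would suffice. It does not cover the initialization $v_0=0$. Finally, the degree of the polynomial $N_\star$ is not optimized and grows as $q\to1$.

# Appendix

## A. Proofs

In Sections A.2–A.4, $h$ is smaller than an absolute constant and $K\le1/h$. The definitions in (3) then give

$$
hm\le2k,\qquad \log\tfrac1h\le h^2m\le\log\tfrac1h+2h,\qquad \frac{12m}h\le W\le\frac C{h^2}(k\log k+\log B). \tag{5}
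$$

### A.1. Inverse Jacobian – Proof of Proposition 1

The Jacobian of a layer factors as

$$
DT_n=\begin{pmatrix}\mathrm{Id}&h\,\mathrm{Id}\\0&\mathrm{Id}\end{pmatrix}
\begin{pmatrix}\mathrm{Id}&0\\-h\nabla^2F&\mathrm{Id}\end{pmatrix}
\begin{pmatrix}\mathrm{Id}&0\\0&\gamma_n\mathrm{Id}\end{pmatrix}. \tag{6}
$$

Let $\Omega=\left(\begin{smallmatrix}0&\mathrm{Id}\\-\mathrm{Id}&0\end{smallmatrix}\right)$. The first two factors satisfy $X^\top\Omega X=\Omega$, because their off-diagonal blocks are symmetric. The third satisfies $X^\top\Omega X=\gamma_n\Omega$. Hence $J=D\Phi_n(z)$ satisfies $J^\top\Omega J=e^{-M_n}\Omega$, that is,

$$
J^{-1}=e^{M_n}\Omega^{-1}J^\top\Omega.
$$

The claim follows because $\Omega$ is orthogonal. ∎

The factorization (6) also gives $\|DT_n\|\le(1+h)^2\le e^{2h}$.

### A.2. Few stalls – Proof of Proposition 2

Define

$$
a_n^2=\|u_n\|^2+\|g_n\|^2,\qquad E_n=F(x_n)+\frac\gamma2\|u_n\|^2+\frac h{16}\langle g_n,u_n\rangle .
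$$

**Lemma 1 (Energy).** *If $h^2\le1/8$, then for every schedule*

$$
E_n-E_{n+1}\ge\tfrac1{32}\big((1-\gamma_n)\|u_n\|^2+h^2\|g_n\|^2\big)\ge\tfrac1{32}h^2a_n^2. \tag{7}
$$

*Moreover, $|E_n-F(x_n)|\le a_n^2$ and $E_n\ge\inf F$. If $z_0\in Q$, then $E_0\le\inf F+2\Delta$.*

*Proof.* By smoothness and the identity $hg_n=\gamma_nu_n-u_{n+1}$,

$$
F(x_{n+1})-F(x_n)\le\langle\gamma_nu_n-u_{n+1},u_{n+1}\rangle+\tfrac{h^2}2\|u_{n+1}\|^2
\le\tfrac{\gamma_n^2}2\|u_n\|^2-\tfrac\gamma2\|u_{n+1}\|^2.
$$

We have $\gamma-\gamma_n^2\ge\gamma(1-\gamma_n)\ge\frac12(1-\gamma_n)$. The sum of the first two terms of $E_n$ therefore decreases by at least $\frac14(1-\gamma_n)\|u_n\|^2$.

Let $X_n=h\langle g_n,u_n\rangle$. Since $\|g_{n+1}-g_n\|\le h\|u_{n+1}\|$,

$$
X_{n+1}-X_n\le h^2\|u_{n+1}\|^2+h(1-\gamma_n)\|g_n\|\|u_n\|-h^2\|g_n\|^2.
$$

The first term on the right is at most $2(1-\gamma_n)\|u_n\|^2+\frac{h^2}4\|g_n\|^2$. The second is at most $(1-\gamma_n)\|u_n\|^2+\frac{h^2}4\|g_n\|^2$. Thus

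$$
X_{n+1}-X_n\le3(1-\gamma_n)\|u_n\|^2-\tfrac{h^2}2\|g_n\|^2,
$$

and (7) follows. The remaining claims follow from $|X_n|\le a_n^2/2$ and the standard bound $\|g_n\|^2\le2(F(x_n)-\inf F)$. ∎

**Visited levels.** Let $\mathcal L$ be the set of levels of the components visited at times when $\|g_n\|\le\mu/2$. We claim that $|\mathcal L|\le K$. For the constant rule this holds by definition, so consider the braking rule and put $V=\mu/8$.

By (7), each brake dissipates at least $V^2/64$. There are therefore at most $2^{13}\Delta/\mu^2\le K$ brakes.

Let $i<i'$ be consecutive times among those with $\|g_n\|\le\mu/2$, and suppose that $x_i$ and $x_{i'}$ lie in different components. We show that $[i,i']$ contains a brake. Otherwise $\|u_j\|\le V$ throughout $[i,i']$. The polygonal path from $x_i$ to $x_{i'}$ leaves $\{\|\nabla F\|<\mu\}$, so $\|g_n\|\ge\mu-V$ for some $n\in[i,i']$.

Let $s=\lceil1/h\rceil$. For $n\le j\le\min(n+s,i')$ we have $\|g_j-g_n\|\le2V$, and hence $\|g_j\|>\mu/2$. It follows that $n+s<i'$. Summing (2) gives

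$$
2V\ge\|u_{n+s}-u_n\|=\Big\|\sum_{j=n}^{n+s-1}(hg_j+h^2u_j)\Big\|\ge sh(\mu-4V)\ge4V,
$$

a contradiction. A brake belongs to at most two such intervals $[i,i']$, so $|\mathcal L|\le1+2^{14}\Delta/\mu^2\le K$.

**Path length at low speed.** Let $t\le\mu/2$. If $a_n\le t$, then (A2) and Lemma 1 give

$$
\operatorname{dist}(E_n,\mathcal L)\le2t^q/\mu. \tag{8}
$$

If also $a_n>t/2$, the energy drops by at least $h^2t^2/128$ at time $n$. Since the energy is nonincreasing,

$$
\#\{n:\ t/2<a_n\le t\}\le\frac{CKt^{q-2}}{\mu h^2}. \tag{9}
$$

Summing over $t,t/2,t/4,\dots$ yields

$$
\sum_{n:\,a_n\le t}ha_n\le\frac{CKt^{q-1}}{\mu h(q-1)}\le CP^2t^{q-1}.
$$

Take $t_1=P^{-5/(q-1)}$, so that $t_1\le\mu h^5$. For $t=t_1$, the last bound is at most $Ch^3\le h^2/8$.

**Construction of the stalls.** Put $\theta=(ht_1/8)^2$. For $\ell\in\mathcal L$, define

$$
I_\ell=\{n:\ E_n\text{ and }E_{n+1}\text{ both lie in }[\ell-\theta,\ell+\theta]\}.
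$$

This set is an interval, by monotonicity of the energy. By (7), $a_n\le t_1$ on $I_\ell$. Consequently $I_\ell$ contains no brake, it is a stall, and $\|g_n\|\le h^4$ on it.

Let $t_2=\mu\theta/2$. If $a_n\le t_2$, then (8) gives $|E_n-\ell|\le\theta$ for some $\ell\in\mathcal L$. In that case $n\in I_\ell$, unless $n$ is the last time at which $|E_n-\ell|\le\theta$. The number of times outside all the $I_\ell$ is thus at most

$$
K+\#\{n:\ a_n>t_2\}\le K+\frac{64\Delta}{h^2t_2^2}\le\Delta P^{C/(q-1)}.
$$

For $q=2$, use (7) to count the times with $a_n>\mu/2$. Then apply (9) on each of the at most $C\log P$ dyadic scales between $t_2$ and $\mu/2$. This gives the second value of $N_0$. ∎

### A.3. Dynamics inside a stall – Proof of Proposition 3

Both parts rest on a discrete form of logarithmic convexity.

**Lemma 2 (Growth persists).** *Let $0<\omega\le1/3$. Let $S_1,\dots,S_w$ be symmetric matrices with $\sum_{j<w}\|S_{j+1}-S_j\|\le\omega^2/4$, and suppose that*

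$$
y_{j+1}+y_{j-1}=S_jy_j\qquad(1\le j\le w).
$$

*Put $e_j=\|y_j\|^2-\langle y_{j-1},y_{j+1}\rangle$. Suppose that for some $p\in\{1,\dots,w\}$,*

$$
y_p\ne0,\qquad e_1\le\tfrac14\omega^2\|y_p\|^2,\qquad (1+3\omega)\|y_j\|\le\|y_p\|\ \text{ for all }j<p.
$$

*Then $\|y_{n+1}\|\ge(1+\omega)\|y_n\|$ for $p\le n\le w$.*

*Proof.* Let $\theta_j=\|S_{j+1}-S_j\|$. By symmetry,

$$
e_{j+1}-e_j=\langle y_{j+1},S_jy_j\rangle-\langle y_j,S_{j+1}y_{j+1}\rangle\le\theta_j\|y_j\|\|y_{j+1}\|.
$$

Write $t_j=\max(e_j,0)/\|y_j\|^2$ whenever $y_j\ne0$. Summing the last inequality over $j<p$ gives $t_p\le\omega^2/2$.

We argue by induction on $n\ge p$. Suppose that $\|y_{j+1}\|\ge(1+\omega)\|y_j\|$ for $p\le j<n$. For these $j$ we have $t_{j+1}\le t_j/(1+\omega)+\theta_j$, and therefore

$$
\sum_{j=p}^nt_j\le\frac{1+\omega}\omega\cdot\frac{3\omega^2}4\le\omega.
$$

By Cauchy–Schwarz, $\|y_{j-1}\|\|y_{j+1}\|\ge(1-t_j)\|y_j\|^2>0$ for $p\le j\le n$. Multiplying these inequalities gives

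$$
\frac{\|y_{n+1}\|}{\|y_n\|}\ge\frac{\|y_p\|}{\|y_{p-1}\|}\prod_{j=p}^n(1-t_j)\ge(1+3\omega)(1-\omega)\ge1+\omega.\qquad∎
$$

**Reduction to Lemma 2.** Set $x_{-1}=x_0-hu_0$. In part (i), let $\xi_j$ be the first variation of $x_{n+j-1}$ along a tangent vector at $z_n$, and let $H_j=\nabla^2F(x_{n+j-1})$. In part (ii), take $w=W$ and $\xi_j=x_{n+j-1}-x'_{n+j-1}$, and let $H_j$ be the average of $\nabla^2F$ over the segment between these two points.

In both cases, the variation or difference of the state at time $n+j$ is $(\xi_{j+1},(\xi_{j+1}-\xi_j)/h)$, and

$$
\xi_{j+1}-(1+\gamma)\xi_j+\gamma\xi_{j-1}=-h^2H_j\xi_j\qquad(1\le j\le w).
$$

The vectors $y_j=\gamma^{-j/2}\xi_j$ satisfy the recurrence of Lemma 2 with

$$
S_j=\gamma^{-1/2}\big((1+\gamma)\mathrm{Id}-h^2H_j\big).
$$

The definition of a stall and $\|D^3F\|\le1$ give $\sum_{j<w}\|H_{j+1}-H_j\|\le h^2/8$. The total variation of $(S_j)$ is thus at most $h^4/4$, so every $\omega\in[h^2,1/3]$ is admissible.

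**Part (i).** Take $\omega=h\sqrt\nu/4$, which lies in $[4h^2,1/4]$. We have $\lambda_{\min}(H_1)\le-\nu+h^2/8\le-9\nu/16$. Hence $S_1$ has a unit eigenvector $y_0$ with eigenvalue $\lambda\ge2+9\omega^2$.

Write $\lambda=\varrho+1/\varrho$ with $\varrho>1$. Then $(\varrho-1)^2=\varrho(\lambda-2)$, so $\varrho\ge1+3\omega$. Choose the tangent vector given by this $y_0$ and by $y_1=\varrho y_0$. Then $y_2=\varrho^2y_0$ and $e_1=0$. Lemma 2 with $p=1$ gives

$$
\|\xi_{w+1}\|\ge\big((1+\omega)\sqrt\gamma\big)^w\|\xi_1\|\ge e^{\omega w/2}\|\xi_1\|.
$$

Finally, $\xi_1=\varrho\sqrt\gamma\,\xi_0$ and $\varrho\sqrt\gamma\ge1$, so the initial tangent vector has norm at most $2\|\xi_1\|/h$. This proves (i).

**Part (ii).** Take $\omega=h^2$. The norms of $y_0,y_1,y_2$ are at most $2\eta$, so $e_1\le8\eta^2$. We claim that

$$
\|y_j\|\le6h^{-2}\eta\,(1+3\omega)^j\qquad(0\le j\le m+1). \tag{10}
$$

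Otherwise, let $p$ be the first index at which (10) fails. By (5), $p\le W$, and $p$ satisfies the hypotheses of Lemma 2. Therefore $\|y_W\|\ge(1+\omega)^W\eta$, and

$$
\|\xi_W\|\ge\big((1+h^2)\sqrt\gamma\big)^W\eta\ge e^{h^2W/4}\eta\ge1.
$$

But both orbits stall, so $\|\xi_W\|\le\eta+h^2/4<1$. This contradiction proves (10). Using $\|\xi_j\|\le\|y_j\|$ and (5), we obtain

$$
\|z_{n+m}-z'_{n+m}\|\le18h^{-3}e^{3h^2(m+1)}\eta\le h^{-7}\eta.\qquad∎
$$

### A.4. Memory bounds the Jacobian – Proof of Proposition 4

For a $C^k$ curve $\zeta:[0,1]\to\mathbb R^{2d}$, define

$$
|\zeta|_k=\max_{1\le j\le k}\ \sup_t\|\zeta^{(j)}(t)\|.
$$

For a closed interval $J=[a,b]\subset[0,1]$, put $\zeta_J(t)=\zeta(a+t(b-a))$. Let $A=e^{3hm}$, so that $A\le e^{6k}$ by (5).

**Lemma 3 (One block).** *If $|\zeta|_k\le\eta$, then $|\Phi_{n,n+j}\circ\zeta|_k\le A\eta$ for $0\le j\le m$.*

*Proof.* We have $\|DT_n\|\le e^{2h}$ and $\|D^iT_n\|\le2hB$ for $2\le i\le k$. The Faà di Bruno formula for the $i$-th derivative has one term for each partition of an $i$-element set, hence at most $k^k$ terms. For $|\zeta|_k\le1$ it gives

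$$
|T_n\circ\zeta|_k\le e^{2h}|\zeta|_k+2hBk^k|\zeta|_k^2 .
$$

The right side is at most $e^{3h}|\zeta|_k$ as long as $|\zeta|_k\le1/(2Bk^k)=A\eta$. The claim follows by induction. ∎

The next lemma is Yomdin's reparametrization argument for curves, with constants independent of the dimension. It uses the Markov brothers' inequality: a real polynomial $\pi$ of degree at most $k$ satisfies $\sup_{[0,1]}|\pi'|\le2k^2\sup_{[0,1]}|\pi|$. Testing against unit vectors extends this to vector-valued polynomials.

**Lemma 4 (Covering).** *Let $|\zeta|_k\le A\eta$, $z\in\mathbb R^{2d}$ and $R\ge1$. The set $\{t:\|\zeta(t)-z\|\le R\eta\}$ is covered by at most $Ck^3R$ closed intervals $J$ with $|\zeta_J|_k\le\eta$.*

*Proof.* Cut $[0,1]$ into $\lceil e^6\rceil$ equal pieces and rescale each one. This reduces the problem to the case $\|\zeta^{(k)}\|\le\eta$. Let $\Pi$ be the Taylor polynomial of $\zeta$ of degree $k-1$ at $0$. Then $\|(\zeta-\Pi)^{(j)}\|\le\eta$ for $0\le j\le k$.

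The set to be covered is contained in $\{t\in[0,1]:\|\Pi(t)-z\|^2\le4R^2\eta^2\}$. The latter is defined by one scalar polynomial of degree at most $2k-2$, so it is a union of at most $2k$ closed intervals. On each such interval $J$, apply the Markov brothers' inequality repeatedly to $\Pi_J-z$. This gives

$$
\|\zeta_J^{(j)}\|\le2R(2k^2)^j\eta+\eta\le3R(2k^2)^j\eta\qquad(1\le j\le k).
$$

It remains to cut $J$ into $\lceil6Rk^2\rceil$ equal pieces. ∎

**Calm and busy blocks.** Fix a schedule on $[0,N)$. The block starting at time $im<N$ is *calm* for an orbit if $\{im,\dots,im+W-1\}$ is a stall contained in $[0,N)$. Otherwise it is *busy*. Let $\mathcal G\subset Q$ be the closed set of initial states whose orbit under this schedule has at most

$$
b=(N_0+KW)/m+K+1
$$

busy blocks.

Every $z_0\in Q$ belongs to the set $\mathcal G$ of the schedule that its own orbit follows. To see this, intersect the stalls of Proposition 2 with $[0,N)$ and remove the last $W$ times of each. A block starting in what remains is calm. The complement in $[0,N)$ has at most $N_0+KW$ elements and consists of at most $K+1$ intervals. It therefore contains at most $b$ multiples of $m$.

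**Length of a coordinate segment.** Keep the schedule fixed and let $n\le N$. Let $\zeta$ parametrize, at constant speed $\sigma$, a segment that crosses $Q$ in a coordinate direction. Label each of the first $\lfloor n/m\rfloor$ blocks calm or busy, using at most $b$ busy labels. Let $Y$ be the set of $t$ for which the orbit of $\zeta(t)$ has these labels.

For $i=0,\dots,\lfloor n/m\rfloor$, we construct a cover of $Y$ by intervals $J$ satisfying

$$
|\Phi_{im}\circ\zeta_J|_k\le\eta. \tag{11}
$$

For $i=0$, at most $2/\eta$ equal intervals suffice. Now let $J$ satisfy (11) and meet $Y$. Lemma 3 gives $|\Phi_{(i+1)m}\circ\zeta_J|_k\le A\eta$.

- If block $i$ is labeled busy, cut $J$ into $\lceil A\rceil\le2A$ equal pieces. Each satisfies (11) at the next index.
- If it is labeled calm, consider the orbits with parameters in $J\cap Y$. They are within $\eta$ of one another at time $im$. By Proposition 3(ii), they are within $h^{-7}\eta$ of one another at time $(i+1)m$. Lemma 4 then covers $J\cap Y$ by at most $Ck^3h^{-7}$ intervals that satisfy (11) at the next index.

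By Lemma 3, the image under $\Phi_n\circ\zeta$ of each final interval has length at most $A\eta$. There are at most $2^{N/m}$ labelings. Hence

$$
\int_0^1\mathbf 1_{\mathcal G}(\zeta(t))\,\|(\Phi_n\circ\zeta)'(t)\|\,dt\le Z:=(2A)^{b+1}\big(Ck^3h^{-7}\big)^{N/m}.
$$

By (5), $\log(Ck^3h^{-7})\le Ch^2m$ and $(b+1)m\le N_0+4KW$. Therefore

$$
\log Z\le C\big(hN_0+hKW+h^2N\big). \tag{12}
$$

**From lengths to probability.** The norm of a matrix is at most the sum of the norms of its columns. Applying Fubini's theorem in each of the $2d$ coordinate directions gives

$$
\mathbb E\big[\mathbf 1_{\mathcal G}(z_0)\,\|D\Phi_n(z_0)\|\big]\le\frac{2dZ}\sigma .
$$

There are at most $(N+1)^K$ schedules on $[0,N)$ with at most $K$ brakes. Apply Markov's probability inequality, and take a union bound over these schedules and over $n\le N$. With probability at least $1-\delta$, the schedule followed by the orbit satisfies

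$$
\log\|D\Phi_n(z_0)\|\le\log(2Z)+(K+1)\log(N+1)+\log\frac d{\sigma\delta}\qquad(n\le N). \tag{13}
$$

By Proposition 2, (5) and $K\le1/h$, either choice of $N_\star$ ensures $N\ge(N_0+KW)/h$. Then (12) gives $\log Z\le Ch^2N$. We also have $N\ge W/h\ge h^{-4}$, so $(K+1)\log(N+1)\le Ch^2N$. The last term of (13) is at most $h^2N$ by (4). ∎

### A.5. Escape without perturbations – Proof of Theorem 1

With $C$ large enough, the claimed bound is trivial unless $Kh\le c_0$ and $16h\le\varepsilon^{1/4}$. Assume both, and work on the event of Proposition 4, which does not depend on $\varepsilon$. As above, $N\ge h^{-4}$ and $N_0\le hN$. In particular,

$$
M_N\le2h^2N+K\le3h^2N.
$$

Let $\{n,\dots,n+w-1\}$ be the intersection with $[0,N)$ of one of the stalls of Proposition 2. On this interval, $\|g_j\|\le h^4\le\varepsilon$. If it contains an iterate that is not an $\varepsilon$-SOSP, the Hessian at that iterate has an eigenvalue below $-\sqrt\varepsilon$.

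Apply Proposition 3(i) with $\nu=\sqrt\varepsilon$, then the chain rule, then Propositions 1 and 4:

$$
\tfrac h2\exp\big(h\varepsilon^{1/4}w/8\big)
\le\|D\Phi_{n+w}(z_0)\|\,\|D\Phi_n(z_0)^{-1}\|
=e^{M_n}\|D\Phi_{n+w}(z_0)\|\,\|D\Phi_n(z_0)\|
\le e^{Ch^2N}.
$$

Since $\log(2/h)\le h^2N$, it follows that $w\le Ch\varepsilon^{-1/4}N$. There are at most $K$ such stalls, and at most $N_0\le hN$ times lie outside the stalls. So at most $CKh\varepsilon^{-1/4}N$ of the first $N$ iterates fail to be $\varepsilon$-SOSPs. ∎

### A.6. The momentum threshold – Proof of Theorem 2

We follow the mechanism of Du et al. (2017), in which each coordinate is stable until the previous one has escaped. In this section, superscripts denote coordinates.

**Construction.** Fix even smooth functions $\phi,\psi,\chi$ on $\mathbb R$ with the following properties.

- $\phi(t)=10-t^2/2$ on $[0,1]$, $\phi'<0$ on $(0,5)$, and $\phi(t)=(t-5)^2/2$ for $t\ge3$.
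- $\psi(t)=10+t^2/2$ on $[0,1]$, $\psi\ge\phi$ everywhere, and $\psi=\phi$ for $t\ge3$. The only critical point of $\psi$ in $(0,3)$ is a nondegenerate maximum of value $11$.
- $\chi=1$ on $[0,3]$, $\chi=0$ on $[4,\infty)$, and $\chi$ is nonincreasing in between.

Using cutoff functions of Gevrey class $2$, we choose them so that their derivatives of order $j\ge2$ are bounded by $C^j(j!)^2$. Define

$$
G(x)=\sum_{i=1}^p\phi(x^i)+\sum_{i=2}^p\chi(x^{i-1})\,(\psi-\phi)(x^i)+\frac12\sum_{i>p}(x^i)^2 .
$$

This function is nonnegative and coercive. Each term involves at most two consecutive coordinates, so $\|D^jG\|\le C^j(j!)^2$ for $j\ge2$, uniformly in $p$ and $d$. Set $F=G/L$, where $L\ge1$ is an absolute constant that bounds $\|D^2G\|$ and $\|D^3G\|$. The value $\Delta=12p$ is admissible for the stated cube.

**Landscape.** If $x^i\in[3,4]$, then $\partial_iG\le\phi'(x^i)\le-1$, because $\chi'(x^i)\le0$ and $\psi\ge\phi$. By symmetry, $\|\nabla G\|\ge1$ whenever $|x^i|\in[3,4]$ for some $i\le p$.

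Let $\mu_0$ be a small absolute constant. On each component of $\{\|\nabla G\|<\mu_0\}$, every $\chi(x^i)$ with $i\le p$ is then constantly $0$ or $1$. Thus $G=\sum_if_i(x^i)$ on that component, where each $f_i$ is $\phi$, $\psi$ or $t\mapsto t^2/2$.

These three functions have finitely many critical points, all nondegenerate, with values in $\{0,10,11\}$. For small $\mu_0$, each $x^i$ stays near a single critical point $t_i$ of $f_i$, where $|f_i-f_i(t_i)|\le C(f_i')^2$. Summing over $i$ gives

$$
|G-\ell|\le C\|\nabla G\|^2
$$

for an integer $\ell\in[0,11p]$. Hence $F$ is Morse and satisfies (A2) with $q=2$, an absolute $\mu$ and at most $12p$ levels.

Suppose now that $|x^p|\le1$ and $\|\nabla G(x)\|<\mu_0$. Let $i$ be the first index with $|x^i|<3$. Then $f_i=\phi$, so $x^i$ is near $0$ and $\partial_i^2G(x)=-1$. For a small absolute $\varepsilon_0$, no point with $|x^p|\le1$ is therefore an $\varepsilon_0$-SOSP of $F$.

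**Escape times.** For the constant rule on the scalar quadratic $t^2/(2L)$, we have

$$
\|z_n\|\le Ce^{-ch^2n}\|z_0\|\quad\text{uniformly in }\gamma\in[0,1). \tag{14}
$$

When $h^2\le1/8$, this follows from (7), because $E_n$, $a_n^2$ and $\|z_n\|^2$ are comparable. When $h^2\in[1/8,1]$, the iteration matrices form a compact family. Their characteristic polynomials $X^2-(1+\gamma-h^2/L)X+\gamma$ have both roots in the open unit disc, and (14) follows again.

Let $\tau_i$ be the first time at which $|x_n^i|>1$. Then $\tau_1\ge1$. For $2\le i\le p$ and $n<\tau_i$,

$$
\partial_iF(x_n)=\big(2\chi(x_n^{i-1})-1\big)\,x_n^i/L .
$$

Up to time $\min(\tau_{i-1},\tau_i)$, the pair $(x_n^i,u_n^i)$ therefore follows the quadratic dynamics. If the side of $Q$ is small enough, (14) bounds its norm by $e^{-ch^2n}$. In particular, $\tau_i\ge\tau_{i-1}$.

Between $\tau_{i-1}$ and $\tau_i$, the scalar case of (6) shows that this norm grows by a factor of at most $e^{2h}$ per step. If $\tau_i$ is finite, then

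$$
1<\exp\big(-ch^2\tau_{i-1}+2h(\tau_i-\tau_{i-1})\big).
$$

In all cases $\tau_i\ge(1+ch/2)\tau_{i-1}$. After decreasing $c$, we obtain $\tau_p\ge\exp(cph)$. No iterate before time $\tau_p$ is an $\varepsilon_0$-SOSP. ∎
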